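# Identifying Data Manifold Coordinates from Commuting Unit-Speed Flows: An Osgood Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Vigouroux et al. (2026) ask whether a representation of a data manifold can be identified from structural properties of its coordinate flows. Commutativity, time coherence and a common reference hold in every chart onto $\mathbb R^m$. They become restrictive once flow time is required to equal arc length, so that a latent step has the same size on every sample. We determine when such *calibrated* coordinates, on manifolds diffeomorphic to $\mathbb R^m$, are identified by their orientation and their values on one transversal hyperplane.

For $m\ge3$, decoders whose Jacobian has a concave modulus of continuity $\omega$ are identified on every such manifold if and only if $\int_0^1dr/\omega(r)=\infty$. Thus a log-Lipschitz Jacobian suffices, while every Hölder exponent below one fails, already in flat space. Surfaces are exceptional: their Hölder threshold is $3-2\sqrt2$. At that exponent, calibrated coordinates exist on every such manifold of dimension at least two, and are not identified. Adding non-contraction restores identification.

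## 1 Introduction

A latent coordinate is useful for editing when a step along it means the same thing everywhere. If one coordinate opens the mouth and another turns the head, the two edits should commute, and a unit of either should change every face by the same amount. Vigouroux, Drumetz, Fablet and Rousseau (2026) take requirements of this kind as the starting point of learning. They describe a representation by vector fields $F_i$ and time functions $T_i$, impose commutativity, time coherence, a common reference and non-contraction, and ask whether such properties can identify it.

In their formalization, time coherence is the identity $dT_j(F_i)=-\delta_{ij}$. Every chart satisfies it, and it says nothing about the size of an edit. That size is the arc length along the flow, which is the coordinate their method aims at and for which flow time is a proxy. The two agree for unit-speed fields. Their Appendix D passes to this case by normalizing each field, but normalization can destroy commutativity. On their helicoid, $\partial_r$ commutes with $\partial_\theta$ but not with $(r^2+c^2)^{-1/2}\partial_\theta$.

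We therefore impose unit speed together with the three structural properties. For the decoder $X=T^{-1}$, this means
$$|\partial_1X|=\dots=|\partial_mX|=1.$$
Angles are left free, so the manifold may be curved. Some anchoring is necessary, since sums $\sum_i\gamma_i(t_i)$ of nearly straight unit-speed curves give infinitely many solutions in flat space. We anchor the representation on one hyperplane transversal to all the flows, and ask: *do the properties determine the coordinates of every other sample?*

The answer depends on the modulus of continuity $\omega$ of the decoder's Jacobian. In the setting of Section 3.1, our main result is
$$\boxed{\ m\ge3:\qquad\text{identification on every manifold}\iff\int_0^1\frac{dr}{\omega(r)}=\infty.\ }$$
The failure comes from a mechanism that needs three coordinates. A small wrinkle in a coordinate surface amplifies disturbances that cross it. When the integral is finite, infinitely many wrinkles fit in a bounded region, and a disturbance can grow out of zero data.

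Our contributions, all for manifolds diffeomorphic to $\mathbb R^m$ with $m\ge2$, are the following.

- **An exact criterion for $m\ge3$.** We prove the equivalence above. The counterexamples are charts of flat space that agree on a half-space.
- **The exceptional case of surfaces.** For $m=2$, the class $C^{1,\alpha}$ is identifying exactly when $\alpha>3-2\sqrt2$.
- **Existence.** Calibrated coordinates of class $C^{1,3-2\sqrt2}$ always exist. For surfaces the exponent is optimal.
- **Consequences for property-driven learning.** Non-contraction forces calibrated coordinates into the identifiable regime. Under a uniform Osgood bound, vanishing residuals imply convergence to the true decoder.

## 2 Related work

**Identifiable representations.** Nonlinear latent variables are not identifiable without further assumptions (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Positive results often restrict the decoder to be locally isometric, conformal or nearly isometric (Horan et al., 2021; Buchholz et al., 2022; Nelson et al., 2026). Commuting edits appear in Aoshima and Matsubara (2023), and equal step sizes motivate the path-length regularizer of Karras et al. (2020). We constrain only the column norms of the Jacobian, and use an anchor in place of distributional assumptions.

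**Chebyshev nets.** On a surface, calibrated coordinates are the nets of Chebyshev (1878). Sageman-Furnas et al. (2019) compute them as commuting unit fields. For smooth nets, the curvature obstruction is due to Hazzidakis (1880). Global existence under bounds on total curvature is due to Bakelman (1965), Samelson and Dayawansa (1995), and Burago et al. (2005). We claim no novelty for the equations satisfied by smooth nets.

**Convex integration.** Our existence proof uses the methods of Nash (1954), Kuiper (1955) and Gromov (1986), in the quantitative style of Conti et al. (2012). Planar nets solve a $2\times2$ system of conservation laws. Chen, Vasseur and Yu (2024) construct non-unique continuous solutions for a class of such systems, and Cheng et al. (2026) give obstructions to constructions of that kind.

**Uniqueness with rough coefficients.** The integral condition comes from ordinary differential equations (Osgood, 1898). Related conditions govern linear hyperbolic and backward parabolic equations (Colombini and Lerner, 1995; Del Santo and Prizzi, 2005). Non-uniqueness through instability or transfer across infinitely many scales appears in Colombini et al. (1987), Vishik (2018), and Coiculescu and Palasek (2025). We use that general idea. Here there are no coefficients to choose, so the amplifier must itself solve the unit-speed equations.

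**Positioning through regularity.** Table 1 summarizes the results, with $\alpha_*=3-2\sqrt2\approx0.172$.

| Regularity of $dX$ | $m=2$ | $m\ge3$ |
|---|---|---|
| Osgood, including Lipschitz | identified | identified |
| Hölder, $\alpha_*<\alpha<1$ | identified | fails on $\mathbb R^m$ |
| Hölder, $\alpha\le\alpha_*$ | fails on every manifold | fails on every manifold |

*Table 1: Identification of calibrated charts from a cross-section and an orientation.*

## 3 Method

### 3.1 Property-driven formulation

**Setting and objective.** Throughout, $M\subset\mathbb R^n$ is a smooth embedded submanifold diffeomorphic to $\mathbb R^m$, with $m\ge2$. The interior of a smoothly embedded closed ball is an example.

**Definition 3.1 (Calibrated chart).** A *calibrated chart* is a $C^1$ diffeomorphism $X:\mathbb R^m\to M$ with $|\partial_iX|\equiv1$ for every $i$.

Put $T=X^{-1}$, $F_i=-\partial_iX\circ T$ and $\Phi_i^s(x)=X(T(x)-se_i)$. These flows are complete, commute and have unit speed. They satisfy $dT_j(F_i)=-\delta_{ij}$, and following them for the times $T_i(x)$ brings every $x$ to the reference point $X(0)$.

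A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. A map is of class $C^{1,\omega}$ if $|dX(t)-dX(t')|\le C\omega(|t-t'|)$ on each compact set, where $C$ may depend on the set. We write $C^{1,\alpha}$ when $\omega(r)=r^\alpha$.

**Definition 3.2 (Identifying class).** A *cross-section* is a hyperplane $H=\{\xi\cdot t=0\}$ with all $\xi_i>0$. A regularity class is *identifying in dimension $m$* if, for every $M$ and $H$, two equally oriented calibrated charts in that class which agree on $H$ are equal.

### 3.2 Theoretical Results

**Theorem 3.1 (Osgood criterion).** *Let $m\ge3$ and let $\omega$ be a modulus. The class $C^{1,\omega}$ is identifying in dimension $m$ if and only if $\omega$ is Osgood.*

*If $\omega$ is not Osgood, then for every cross-section there are two distinct $C^{1,\omega}$ calibrated charts of $M=\mathbb R^m$ that agree on $\{\xi\cdot t\le0\}$.*

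For example, $r\log(1/r)$ gives identification and $r\log^{1+\epsilon}(1/r)$ does not. The second modulus yields one counterexample that lies in $C^{1,\alpha}$ for all $\alpha<1$. The Osgood condition is also sufficient when $m=2$, but it is far from necessary.

**Theorem 3.2 (Surfaces).** *Let $m=2$ and $0<\alpha\le1$. The class $C^{1,\alpha}$ is identifying if and only if $\alpha>\alpha_*=3-2\sqrt2$. In that range, every $C^{1,\alpha}$ calibrated chart satisfies*
$$\Big|\int_{X(R)}K_M\,dA\Big|<2\pi$$
*for all coordinate rectangles $R$, where $K_M$ is the Gauss curvature.*

**Theorem 3.3 (Existence without identification).** *For every $M$ and every open ball $B\subset\mathbb R^m$, there are two distinct calibrated charts of $M$ of class $C^{1,\alpha_*}$ that agree outside $B$.*

**Geometric interpretation.** Suppose the curvature of a surface has one sign and total magnitude greater than $2\pi$. Examples are the full helicoid and an open spherical cap larger than a hemisphere. By Theorems 3.2 and 3.3, such a surface has a $C^{1,\alpha}$ calibrated chart exactly when $\alpha\le\alpha_*$.

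**The role of non-contraction.** The condition in Definition 3.3 of Vigouroux et al. (2026), with conformal rate bounded by $K$, integrates to
$$|d\Phi_i^s(v)|^2\ge e^{-Ks}|v|^2\qquad(s\ge0,\ v\in TM,\ 1\le i\le m).\tag{1}$$
This form makes sense for $C^1$ charts.

**Corollary 3.4 (Non-contraction identifies).** *A calibrated chart satisfying (1) for some finite $K\ge0$ is $C^{1,1}$. Two equally oriented such charts that agree on a cross-section are equal.*

**Approximate properties.** Identification persists when the properties hold only in the limit.

**Corollary 3.5 (Vanishing residuals).** *Let $\omega$ be Osgood, or let $m=2$ and $\omega(r)=r^\alpha$ with $\alpha>\alpha_*$. Let $X$ be a $C^{1,\omega}$ calibrated chart and $H$ a cross-section. Let $Y^p:\mathbb R^m\to\mathbb R^n$ be a sequence bounded in $C^{1,\omega}$ on each ball. Suppose that*

- *$\operatorname{dist}(Y^p,M)$ and all $|\partial_iY^p|-1$ tend to $0$ in $L^2_{\rm loc}(\mathbb R^m)$;*
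- *$Y^p-X$ and $dY^p-dX$ tend to $0$ in $L^2_{\rm loc}(H)$.*

*Then $Y^p\to X$ in $C^1_{\rm loc}$.*

Appendix A lists the standard tools, and Appendix B contains the proofs.

## 4 Limitations and Future Work

The results concern population-level identification from an anchor. They give no finite-sample rate and no training algorithm. The counterexamples of Theorem 3.1 are flat, and we do not show that they occur on every curved manifold. For $m\ge3$, we do not claim that the existence exponent is optimal, and we do not address global existence at Osgood regularity. For surfaces, sharpness is proved on the Hölder scale only.

## 5 Conclusion

Commuting unit-speed flows can carry a representation from one cross-section to the whole manifold. In dimension at least three, Osgood's condition on the decoder's Jacobian is exactly what guarantees that they do so uniquely. Non-contraction supplies this regularity, which gives it a precise role in property-driven learning.

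## References

- Aoshima, T., Matsubara, T. (2023). Deep curvilinear editing. *CVPR*.
- Bakelman, I. (1965). Chebyshev nets on manifolds of bounded curvature. *Trudy Mat. Inst. Steklov* 76.
- Buchholz, S., Besserve, M., Schölkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. *NeurIPS*.
- Burago, Yu., Ivanov, S., Malev, S. (2005). Remarks on Chebyshev coordinates. arXiv:math/0506580.
- Calabi, E., Hartman, P. (1970). On the smoothness of isometries. *Duke Math. J.* 37.
- Chebyshev, P. (1878). Sur la coupe des vêtements. *Assoc. franç. pour l'avancement des sciences*.
- Chen, R. M., Vasseur, A., Yu, C. (2024). Nonuniqueness for continuous solutions to 1D hyperbolic systems. arXiv:2407.02927.
- Cheng, J., Faile, C., Krupa, S. (2026). The unique limit of the Glimm–Lax construction for Sobolev data and obstructions to 1-d convex integration. arXiv:2601.01349.
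- Coiculescu, M., Palasek, S. (2025). Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data. arXiv preprint.
- Colombini, F., Jannelli, E., Spagnolo, S. (1987). Non-uniqueness in hyperbolic Cauchy problems. *Ann. of Math.* 126.
- Colombini, F., Lerner, N. (1995). Hyperbolic operators with non-Lipschitz coefficients. *Duke Math. J.* 77.
- Conti, S., De Lellis, C., Székelyhidi, L. (2012). h-Principle and rigidity for $C^{1,\alpha}$ isometric embeddings. arXiv:0905.0370.
- Del Santo, D., Prizzi, M. (2005). Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time. *J. Math. Pures Appl.* 84.
- Gromov, M. (1986). *Partial Differential Relations*. Springer.
- Hazzidakis, J. (1880). Über einige Eigenschaften der Flächen mit constantem Krümmungsmass. *J. Reine Angew. Math.* 88.
- Horan, D., Richardson, E., Weiss, Y. (2021). When is unsupervised disentanglement possible? *NeurIPS*.
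- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Karras, T., et al. (2020). Analyzing and improving the image quality of StyleGAN. *CVPR*.
- Kuiper, N. (1955). On $C^1$-isometric imbeddings. *Indag. Math.* 17.
- Locatello, F., et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.
- Massot, P., van Doorn, F., Nash, O. (2022). Formalising the h-principle and sphere eversion. arXiv:2210.07746.
- Matveev, V., Troyanov, M. (2017). The Myers–Steenrod theorem for Finsler manifolds of low regularity. *Proc. AMS* 145.
- Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- Nelson, W., Fumero, M., Karaletsos, T., Locatello, F. (2026). Statistical and structural identifiability in representation learning. arXiv:2603.11970.
- Osgood, W. (1898). Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy–Lipschitz'schen Bedingung. *Monatsh. Math. Phys.* 9.
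- Sageman-Furnas, A., Chern, A., Ben-Chen, M., Vaxman, A. (2019). Chebyshev nets from commuting PolyVector fields. *ACM Trans. Graph.* 38.
- Samelson, S., Dayawansa, W. (1995). On the existence of global Tchebychev nets. *Trans. AMS* 347.
- Vigouroux, D., Drumetz, L., Fablet, R., Rousseau, F. (2026). Discovering data manifold geometry through geometric properties. arXiv:2602.02611.
- Vishik, M. (2018). Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid. arXiv preprints.

## A Appendix - Background

### A.1 Goursat problems

On a box in $\mathbb R^d$, consider either of the following problems.

- The equation $\partial_1\cdots\partial_dX=\mathcal Q$, with compatible smooth data on the lower faces. Here $\mathcal Q$ depends on $t$ and on the lower-order derivatives of $X$ in which no variable is repeated.
- The system $\partial_lu_l=\mathcal Q_l(t,u)$, with smooth data for $u_l$ on the lower face orthogonal to $e_l$.

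If the right side is smooth and compactly supported in the unknowns, there is a unique smooth solution on the whole box. The solution, and its derivatives that enter $\mathcal Q$, depend continuously on the data and coefficients. This follows from Picard iteration in the norm $\sup e^{-c\sum t_l}|\cdot|$ with $c$ large. Bounded solutions are unique without the support condition.

To *truncate* a right side means to multiply it by a cutoff equal to one on a specified compact range of the unknowns.

### A.2 Families of loops

Let $\mathcal O\subset\mathbb R^m\times\mathbb R^m$ be open, with connected fibers $\mathcal O_t$. Let $p,\beta$ be smooth, with $\beta(t)\in\mathcal O_t$ and $p(t)\in\operatorname{conv}\mathcal O_t$ for all $t$, and with $p=\beta$ near a given compact set. Then there is a smooth family of loops $\gamma_t:\mathbb R/\mathbb Z\to\mathcal O_t$ with mean $p(t)$, which are constant loops for $t$ near that set (Gromov, 1986; Massot et al., 2022, Proposition 3.1).

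### A.3 Kuiper's corrugation

For small $|s|$ there is a smooth $\Gamma(s,\theta)\in\mathbb R^2$, periodic in $\theta$, with
$$\Gamma(0,\cdot)=0,\qquad(1+\partial_\theta\Gamma_1)^2+(\partial_\theta\Gamma_2)^2=1+s^2$$
(Kuiper, 1955; Conti et al., 2012).

### A.4 Regularity of isometries

An isometry between Riemannian manifolds with locally Lipschitz metrics is $C^{1,1}$ (Calabi and Hartman, 1970; Matveev and Troyanov, 2017).

## B Appendix - Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 3.1: sufficiency

**Lemma B.1 (Propagation).** *Let $X$ be a calibrated chart, and let $Y:\mathbb R^m\to\overline M$ have unit partial derivatives. Suppose that both are $C^{1,\omega}$ with $\omega$ Osgood, and that $Y=X$ and $dY=dX$ on $H$. Then $Y=X$.*

*Proof.* **Step 1: Localization.** Put $V=X-Y$, $Z=X+Y$ and $v_i=\langle V,\partial_iZ\rangle$. By the symmetry $t\mapsto-t$, it suffices to show $V(t^*)=0$ when $\xi\cdot t^*>0$. Let
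$$\Delta_s=\{t:\ t_i\le t_i^*\text{ for all }i,\ \ 0\le\xi\cdot t\le s\},\qquad y(s)=\max_{\Delta_s}|V|.$$
Suppose $V(t^*)\ne0$, and let $s_0$ be the largest $s$ with $y(s)=0$. Then $dV=0$ on $\Delta_{s_0}$. This holds by hypothesis if $s_0=0$, and because $\Delta_{s_0}$ is a convex body otherwise.

Choose $s_1>s_0$ close to $s_0$. Near $\Delta_{s_1}$, the map $Y$ is $C^1$-close to $X$. Since $M$ is locally closed, $Y$ is an immersion into $M$ there. The component of $V$ normal to $M$ at $X$ is $O(|V|^2)$, and the vectors $\partial_iZ$ are close to the tangent frame $2\partial_iX$. Hence
$$|V|\le C\max_i|v_i|\quad\text{on }\Delta_{s_1}.\tag{2}$$
We show that $y(s_1)=0$, a contradiction.

**Step 2: One scale.** Let $[p,q]\subset\Delta_{s'}$ be a segment in direction $e_i$ of length $\rho\le r$, with $s'\le s_1$. The vector $(X(q)-X(p))/\rho$ is a mean of unit vectors. Its squared norm is one minus their variance, and so equals $1-O(\omega(r)^2)$. The same holds for $Y$. Subtracting gives
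$$|\langle V(q)-V(p),\bar z\rangle|\le Cr\omega(r)^2,\qquad\bar z=(Z(q)-Z(p))/\rho.$$
Since $|\partial_iZ-\bar z|\le C\omega(r)$ on the segment,
$$|v_i(q)-v_i(p)|\le C\omega(r)\big(y(s')+r\omega(r)\big).$$

For $s_0\le s<s'$, every point of $\Delta_{s'}$ is joined to $\Delta_s$ in direction $-e_i$ by at most $1+C(s'-s)/r$ such segments. By (2),
$$y(s')\le Cy(s)+C\Big(1+\frac{s'-s}r\Big)\omega(r)\big(y(s')+r\omega(r)\big).$$
So there are $c>0$ and $C_0\ge1$ such that, for small $r$,
$$y(s')\le C_0y(s)+r\omega(r)\qquad\text{whenever }s'-s\le cr/\omega(r).\tag{3}$$

**Step 3: All scales.** Let $r_k=(2C_0)^{-k}$. For large $k$, (3) shows that $y(s)\le2r_{k+1}\omega(r_{k+1})$ implies $y(s')\le2r_k\omega(r_k)$ at $s'=\min\{s_1,s+cr_k/\omega(r_k)\}$.

The Osgood condition gives $\sum_kr_k/\omega(r_k)=\infty$. Start from $y(s_0)=0$ at a sufficiently fine scale and pass to successively coarser ones. This gives $y(s_1)\le2r_k\omega(r_k)$ for every large $k$, so $y(s_1)=0$. ∎

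Now let two equally oriented calibrated charts agree on $H$. At a point of $H$ we have $\partial_iY=\partial_iX+\xi_iv$ for a tangent vector $v$. Unit length gives $2\langle\partial_iX,v\rangle=-\xi_i|v|^2$. If $v\ne0$, the frame $dY$ is the reflection of $dX$ across $v^\perp$, which reverses orientation. Hence $dY=dX$ on $H$, and Lemma B.1 applies. This proves sufficiency for all $m\ge2$. ∎

### B.2 Proof of Theorem 3.1: necessity

We first work on $[0,1]^3$, and write $X_i=\partial_iX$ and $X_{ij}=\partial_i\partial_jX$. We will fix a small $\eta>0$ and then a large even integer $k_0$. Constants $C$ do not depend on these, or on the parameters $k,N,\varepsilon$ below.

**Step 1: The twist equations.** Consider the equations
$$\langle X_{123},X_l\rangle=-\langle X_{il},X_{jl}\rangle\qquad\text{for cyclic }(i,j,l).\tag{4}$$
For an immersion into $\mathbb R^3$, they determine $X_{123}$ and form a Goursat problem. They state that $\partial_i\partial_j|X_l|^2=0$. A solution therefore has unit partial derivatives if its restrictions to the three lower faces do.

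In that case $X_{ij}$ is orthogonal to $X_i$ and $X_j$, so
$$X_{ij}=w_l\nu_l,\qquad\nu_l=X_i\times X_j,$$
for scalar *twists* $w_l$. With $D=\det dX$,
$$\langle\partial_l(w_l\nu_l),X_l\rangle=D\,\partial_lw_l+w_l(w_i+w_j)\langle\nu_i,\nu_j\rangle.$$
By (4), this equals $-w_iw_j\langle\nu_i,\nu_j\rangle$. Hence
$$\partial_lw_l=c_l\,\Pi,\qquad\Pi=w_1w_2+w_2w_3+w_3w_1,\qquad c_l=-\langle\nu_i,\nu_j\rangle/D.\tag{5}$$
We work near the frame $E_1=(1,0,0)$, $E_2=(0,1,0)$, $E_3=(1,1,1)/\sqrt3$, at which $c_1=c_2=1$.

**Step 2: A staircase of boxes.** Put $r_k=2^{-k}$ and $L_k=\omega(r_k)/r_k$. Then $L_k\le L_{k+1}\le2L_k$ and $L_kr_k\to0$. Since $\omega$ is not Osgood, $\sum1/L_k<\infty$. For $k\ge k_0$ we may assume $1\le L_k\le1/r_k$.

Place consecutive intervals $I_k\subset(0,1)$, $k\ge k_0$, of length $128/L_k$, with $I_{k+1}$ to the left of $I_k$ and accumulating at $0$. Let $a_k(t)=r_k\zeta_k(t)\sin(t/r_k)$, where $\zeta_k$ is the rescaling to $I_k$ of a fixed $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2>1/2$. Put $f_k=a_k'$. Since $|I_k|/r_k\to\infty$, for large $k_0$ we have
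$$|a_k^{(j)}|\le Cr_k^{1-j}\quad(0\le j\le3),\qquad32\le L_k\int f_k^2\le C.\tag{6}$$

Fix an even $N>k_0$. For $k_0\le k\le N$, *strip $k$* is $\{t_1\in I_k\}$ if $k$ is even and $\{t_2\in I_k\}$ if $k$ is odd. For $k_0<k\le N$, the box $B_k$ is the intersection of strips $k$ and $k-1$ in the $(t_1,t_2)$-plane. Moving forward along strip $k$, one meets $B_{k+1}$ and then $B_k$, when these exist.

Set $\phi(t_1)=\sum_{k\text{ even}}f_k(t_1)$ and $\psi(t_2)=\sum_{k\text{ odd}}f_k(t_2)$. Define $h=L_ka_k(t_1)a_{k-1}(t_2)$ on $B_k$ for even $k$, exchange $t_1$ and $t_2$ for odd $k$, and set $h=0$ elsewhere. On $B_k$,
$$h_{12}=L_k\phi\psi,\qquad|\nabla^jh|\le CL_kr_k^{2-j}\quad(j\le3).$$

**Step 3: The base surface.** Solve for $x:[0,1]^2\to\mathbb R^2$, equal to the identity on the axes,
$$x_{12}=-h_{12}\,(dx)^{-\top}\nabla h,$$
truncating outside a neighborhood of $dx=I$. On $B_k$, the vector $h_{12}\nabla h$ is $O(L_k^2r_k)$ and its gradient is $O(L_k^2)$.

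A vertical line in strip $k$ meets the boxes in total length at most $C/L_k$. Integrating along it gives $|x_1-(1,0)|\le C\omega(r_k)$, and similarly for $x_2$ along horizontal lines. So the truncation is inactive. Differentiating the equation in $t_1$ and applying Grönwall's inequality along the vertical line gives $|x_{11}|\le CL_k$.

The surface $S=(x,h)$ satisfies $S_{12}\perp S_1,S_2$. It therefore has unit partial derivatives. On even strips,
$$|S_1-E_1|\le C\omega(r_k),\qquad|\nabla S_1|\le CL_k,\tag{7}$$
and the same bounds hold for $S_2-E_2$ on odd strips. Its twist is $h_{12}/\det dx$.

**Step 4: Seeded solutions.** Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi(1/2)=1$. For $\varepsilon\ge0$, prescribe the axes $t_iE_i$ and the following faces:

- on $t_3=0$, the surface $S$;
- on $t_1=0$, the plane $t_2E_2+t_3E_3$;
- on $t_2=0$, the solution of $X_{13}=\varepsilon f_N(t_1)\chi(t_3)\,X_3\times X_1$.

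The last equation preserves unit length, so it is solvable on the whole face. Let $X$ solve a truncation of (4) with these data. We look for its twists in the form
$$w_1=\psi\chi Q,\qquad w_2=\phi\chi P,\qquad w_3=\phi\psi R.\tag{8}$$
With $\Sigma=\chi PQ+\phi PR+\psi QR$, equations (5) follow from
$$\partial_1Q=c_1\phi\Sigma,\qquad\partial_2P=c_2\psi\Sigma,\qquad\partial_3R=c_3\chi\Sigma.\tag{9}$$

Take the coefficients $c_l$ from $X$, and solve a truncation of (9) on $B_k\times[0,1]$ successively for $k=N,\dots,k_0+1$. Start with $U_N=\varepsilon$. For even $k$, prescribe $P=U_k(t_1,t_3)$ on the bottom edge of $B_k$, $Q=0$ on its left edge, and $R=L_k/\det dx$ at $t_3=0$. Let $U_{k-1}(t_2,t_3)$ be the value of $Q$ on the right edge. For odd $k$, exchange the roles of $(t_1,P)$ and $(t_2,Q)$.

Call $\varepsilon$ *good* if
$$|X_i-E_i|\le\eta,\quad|X_{ij}|\le L_N^2\ \ (i\ne j),\quad\text{and}\quad|P|,\,|Q|,\,|R/L_k-1|\le\eta\ \text{ on each }B_k\times[0,1].\tag{10}$$
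All truncations are chosen independently of $\varepsilon$ and inactive on this range. The value $\varepsilon=0$ is good, with $X=S+t_3E_3$ and $P=Q=0$.

For good $\varepsilon$, the map $X$ has unit partial derivatives. To identify its twists, extend (8) off the boxes as follows: $w_3=0$, while $w_2$ is constant along vertical segments and $w_1$ along horizontal segments, starting from their face values.

If $w_2$ and $w_1$ are both nonzero at a point of $I_k\times I_j$, with $k$ even and $j$ odd, then $j\le k+1$ and $k\le j+1$. Such a point lies in a box. Thus $\Pi=0$ off the boxes, and the extension solves (5) with the correct face data. By uniqueness, it equals the twists of $X$.

**Step 5: Each box amplifies.** Define the signal on strip $k$ by
$$s_k(t_3)=L_k\int_{I_k}f_k(t)^2\,U_k(t,t_3)\,dt.$$
Let $\varepsilon$ be good and fix $t_3$. Take $k$ even, the odd case being symmetric. On $B_k$,
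$$\partial_1Q=c_1R\phi^2P+b_1Q,\qquad\partial_2P=c_2R\psi^2Q+b_2P,$$
where $b_1=c_1\phi(\chi P+\psi R)$ and $b_2=c_2\psi(\chi Q+\phi R)$.

Both $b_1$ and $b_2$ equal $L_k\phi\psi+O(\eta L_k)$, and on this box $\phi,\psi$ have primitives of size $O(r_k)$. Hence the integral of $b_1$ over any horizontal segment of $B_k$ is $O(\omega(r_k)+\eta)$, and so is that of $b_2$ over any vertical segment. Fix $\eta$ small and $k_0$ large so that these integrals are at most $\log2$ in absolute value, and $c_1R/L_k,\ c_2R/L_k\in[\frac12,2]$.

Variation of constants gives
$$P=\kappa_0U_k+\int^{t_2}\kappa_2L_k\psi^2Q,\qquad Q=\int^{t_1}\kappa_1L_k\phi^2P,\tag{11}$$
where $\frac12\le\kappa_0\le2$, the kernels satisfy $\frac14\le\kappa_1,\kappa_2\le4$, and the integrals start on the incoming edges. Write (11) as $(P,Q)=(\kappa_0U_k,0)+\mathcal K(P,Q)$. The Volterra operator $\mathcal K$ is positive, with kernels $O(L_k)$ on a box of side $O(1/L_k)$. Its resolvent $(I-\mathcal K)^{-1}$ is therefore positive and has norm at most $C$ on bounded functions.

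If $U_k\ge0$, then $P\ge U_k/2$, and so $U_{k-1}\ge s_k/8$. Substituting the first equation of (11) into the second gives
$$\max_{t_1}Q\le8s_k+CL_k\int^{t_2}\max_{t_1}Q.$$
Hence $Q\le Cs_k$ and $P\le2U_k+Cs_k$. By (6) and downward induction,
$$\tfrac18s_k\le U_{k-1}\le Cs_k,\qquad s_{k-1}\ge4s_k,\qquad0\le P,Q\le Cs_k\ \text{ on }B_k.\tag{12}$$
The last bound uses $U_k\le Cs_{k+1}\le Cs_k$ for $k<N$, and $U_N\le s_N$.

**Step 6: Choice of the seed.** Suppose that $\varepsilon$ is good and $\max s_{k_0}\le r_{k_0}^2$. By (12), $s_k\le r_k^2$ for all $k$, and $\varepsilon\le r_N^2$. Thus $|w_2|\le Cr_k^2$ on even strips and $|w_1|\le Cr_k^2$ on odd strips.

Integrate $\partial_3X_1=w_2\nu_2$ and $\partial_3X_2=w_1\nu_1$ from $t_3=0$, and use (7). This gives
$$|X_1-E_1|\le C\omega(r_k)\ \text{ on even strips},\qquad|X_2-E_2|\le C\omega(r_k)\ \text{ on odd strips}.\tag{13}$$
Off the even strips $X_1=E_1$, and off the odd strips $X_2=E_2$. Integrating $\partial_1X_3=w_2\nu_2$ gives $|X_3-E_3|\le Cr_{k_0}^2$. The last equation of (9) gives $|R/L_k-1|\le C\omega(r_k)$. Finally $|X_{ij}|\le CL_N$ for $i\neq j$.

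For $k_0$ large, independently of $N$, every inequality in (10) is therefore strict. Increase $\varepsilon$ from $0$. By continuous dependence, it remains good until a value $0<\varepsilon_N\le r_N^2$ at which
$$\max_{t_3}s_{k_0}=r_{k_0}^2.\tag{14}$$
We use this seed from now on.

**Step 7: Regularity of $X_3$.** Let
$$A=\max_k\ \sup_{B_k\times[0,1]}r_k^{-2}\big(|\partial_3P|+|\partial_3Q|\big)<\infty,\qquad\delta_k=(1+A)r_k^2.$$
On an even strip $j$ we have $|\partial_3w_2|\le C\delta_j$. Differentiate $\partial_1X_3=w_2X_3\times X_1$ in $t_3$ and integrate from $t_1=0$, where $X_{33}=0$. On the way to $B_k$, only strips $j\ge k-1$ contribute. So $|X_{33}|\le C\delta_k$ on $B_k$, and $|X_{33}|\le C\delta_{k_0}$ everywhere.

It follows that on $B_k$,
$$|\partial_3c_l|+|\partial_3R|/L_k\le C\delta_k,\qquad|\partial_3b_1|+|\partial_3b_2|\le CL_k\delta_k.$$
The factors in (11) therefore satisfy $|\partial_3\log\kappa_j|\le C\delta_k$.

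Put $\theta_k=\sup|\partial_3U_k|/U_k$, so that $\theta_N=0$. Differentiating (11) gives
$$\partial_3(P,Q)=(I-\mathcal K)^{-1}\big[(\partial_3(\kappa_0U_k),0)+(\partial_3\mathcal K)(P,Q)\big].$$
By positivity and boundedness of the resolvent,
$$|\partial_3P|\le\theta_kP+C\delta_ks_k,\qquad|\partial_3Q|\le\theta_kQ+C\delta_ks_k.$$
Since $U_{k-1}\ge s_k/8$, we get $\theta_{k-1}\le\theta_k+C\delta_k$, and hence $\theta_k\le C\delta_k$. Substituting back gives $A\le C(1+A)r_{k_0}^2$. For large $k_0$ this forces $A\le1$ and $\theta_{k_0}\le1$. In particular, $X_3$ is Lipschitz uniformly in $N$.

**Step 8: Regularity of $X_1$ and $X_2$.** Fix $t_1\in I_k$ with $k$ even, and write $r=r_k$, $L=L_k$. Let $u,p,q$ be the maxima of $|X_{11}|$, $|\partial_1w_2|$, $|\partial_1w_3|$ on this slice.

The slice meets the boxes in a set of $t_2$ of length at most $C/L$, and $\Pi$ vanishes off the boxes. In these boxes $|w_1|,|w_2|\le Cr^2$, $|w_3|\le CL$ and $|\partial_1w_1|\le CLr^2$. Differentiating (5) in $t_1$ gives there
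$$|\partial_2\partial_1w_2|+|\partial_3\partial_1w_3|\le C\big(L|\partial_1w_2|+r^2q+Lr^2(u+L)\big).$$
Also $|\partial_3X_{11}|\le p+Cr^2(1+u)$ on the slice.

At $t_2=0$ we have $|\partial_1w_2|\le Cr$, since this quantity vanishes unless $k=N$. At $t_3=0$, Step 3 gives $|\partial_1w_3|\le CL/r$ and $|X_{11}|\le CL$. Apply Grönwall's inequality in $t_2$, integrate in $t_3$, and use $Lr\le1$:
$$p\le C\Big(r+\frac{r^2q}L+r^2u\Big),\qquad q\le C\Big(\frac Lr+Lp+r^2q+Lr^2u\Big),\qquad u\le CL+p+Cr^2u.$$
For small $r$, the last two inequalities give $u\le CL+2p$ and $q\le C(L/r+Lp)$. The first then gives $p\le Cr$, so $u\le CL$.

Thus $X_1-E_1$ is a sum of disjointly supported functions, the $k$-th of size $C\omega(r_k)$ and with Lipschitz constant $CL_k$. Concavity and monotonicity give $\min\{\omega(r_k),L_kd\}\le\omega(d)$ for all $d$. Hence $X_1$ has modulus $C\omega$, uniformly in $N$. The same argument applies to $X_2$.

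**Step 9: The limit.** Along a subsequence of even $N\to\infty$, these maps converge in $C^1$ to a $C^{1,\omega}$ map $X$ with unit partial derivatives. Put $Y(t)=X(t_1,t_2,0)+t_3E_3$, which has the same properties. Since $\varepsilon_N\to0$, the two maps agree on all three lower faces.

They are distinct. By (12), (14) and $\theta_{k_0}\le1$, we have $U_{k_0}\ge r_{k_0}^2/C$ for every $N$. At $t_2=1$, $t_3=1/2$ and $t_1\in I_{k_0}$,
$$\partial_1X_3=f_{k_0}U_{k_0}\nu_2,$$
with $\nu_2$ close to $E_3\times E_1$. Integrating over a fixed interval on which $f_{k_0}>0$ shows that $X_3$ varies by an amount bounded below independently of $N$. So the limit $X_3$ is not constant, whereas $Y_3$ is.

For both maps, the $i$-th partial derivative equals $E_i$ on the faces $t_i\in\{0,1\}$. For $i=1,2$ this was noted after (13). For $i=3$ it holds because $\chi$ vanishes there. Let $\pi$ be the nearest-point projection onto the cube, and extend by
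$$X(t)=X(\pi t)+\sum_i\big(t_i-(\pi t)_i\big)E_i,$$
and likewise for $Y$. Then $dX(t)=dX(\pi t)$, which is uniformly close to a fixed invertible matrix. So both extensions are $C^{1,\omega}$ calibrated charts of $\mathbb R^3$. They agree outside the open positive octant.

Finally let $m>3$, write $t=(t_1,t_2,s)$, and let $b$ be the unit vector in the direction $(\xi_3,\dots,\xi_m)$. Define
$$\widetilde X(t)=\big(X(t_1,t_2,b\cdot s),\ s-(b\cdot s)b\big)\in\mathbb R^3\times b^\perp\cong\mathbb R^m,$$
and define $\widetilde Y$ in the same way. We have $|\partial_{s_j}\widetilde X|^2=b_j^2+(1-b_j^2)=1$, so both are calibrated charts. They are distinct, and they differ only where $t_1$, $t_2$ and $b\cdot s$ are all positive. There $\xi\cdot t>0$. ∎

### B.3 Proof of Theorem 3.2

The failure for $\alpha\le\alpha_*$ follows from Theorem 3.3, with $B$ disjoint from $H$. The rest depends on one lemma, in which $\mathrm{II}$ is the second fundamental form of $M$.

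**Lemma B.2 (Mixed derivative).** *Let $\alpha>\alpha_*$. A $C^{1,\alpha}$ immersion of a planar open set into a surface $M$, with unit partial derivatives, satisfies $\partial_1\partial_2X=\mathrm{II}_X(\partial_1X,\partial_2X)$.*

*Proof.* **Step 1: An inequality between scales.** Work in a small square, whose image lies in a ball where $M$ is the zero set of a smooth submersion $G$. Take a rectangle in this square with sides $2^{-j}\times2^{-k}$. Let $u^\pm$ be the means of $\partial_1X$ on its top and bottom sides, and $v^\pm$ those of $\partial_2X$ on its right and left sides. Put
$$w=2^k(u^+-u^-)=2^j(v^+-v^-),$$
and let $W(j,k)$ be the supremum of $|w|$ over such rectangles.

Subdivide the horizontal sides dyadically. For a subinterval of length $2^{-j'}$, let $d^\pm$ be half the difference between the means of $\partial_1X$ on it and on its sibling. Orthogonality of martingale differences gives
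$$1-|u^\pm|^2=\sum_{j'>j}\operatorname{avg}|d^\pm|^2,$$
where the average is over subintervals of generation $j'$. We have $|d^\pm|\le C2^{-\alpha j'}$ and $|d^+-d^-|\le2^{-k}W(j',k)$. Subtracting the two identities,
$$|\langle w,u^++u^-\rangle|\le C\sum_{j'>j}\min\{2^{-\alpha j'}W(j',k),\ 2^{k-2\alpha j'}\}.$$
The symmetric bound holds for $\langle w,v^++v^-\rangle$.

Let $A^\pm$ be the means of $dG$ on the top and bottom chords. Then $A^\pm u^\pm=0$ and $|A^+-A^-|\le C2^{-k}$, so $|A^+w|\le C$. For small rectangles, these three bounds control $|w|$.

Fix $\beta\in(\alpha_*,\alpha)$ and sum the factors $2^{-(\alpha-\beta)j'}$ and $2^{-(\alpha-\beta)k'}$. There is $C_0\ge1$ such that, for all large $j,k$,
$$W(j,k)\le C_0+\tfrac12\sup_{j'>j,\ k'>k}\max\Big\{\min\{2^{-\beta j'}W(j',k),2^{k-2\beta j'}\},\ \min\{2^{-\beta k'}W(j,k'),2^{j-2\beta k'}\}\Big\}.$$

**Step 2: $W$ is bounded.** Suppose $W(j,k)>2C_0$ for such a pair. Then the supremum exceeds $W(j,k)$. So we can raise one index to a value $x$, leaving the other at its value $y$, in such a way that
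$$W_{\rm new}>2^{\beta x}W_{\rm old},\qquad2^{y-2\beta x}>W_{\rm old}.$$
This can be repeated forever. At the $p$-th move,
$$y_p>2\beta x_p+\beta(x_1+\dots+x_{p-1}).$$

Group consecutive moves of the same index into runs. Each run is finite, because $y_p$ is fixed during it while $x_p$ increases. Let $z_r$ be the last value reached in run $r$, and let $Z_r=z_1+\dots+z_r$. The last move of run $r+1$ gives $z_r>2\beta z_{r+1}+\beta Z_r$. For $r\ge2$ it follows that
$$(1+\beta)Z_r>2\beta Z_{r+1}+Z_{r-1}\ge\sqrt{8\beta Z_{r+1}Z_{r-1}}.$$
Therefore
$$\frac{Z_{r+1}}{Z_r}<\frac{(1+\beta)^2}{8\beta}\cdot\frac{Z_r}{Z_{r-1}}.$$
Since $3-2\sqrt2<\beta<1$, the factor is less than one. The ratios tend to zero, although $Z_r$ increases. This is a contradiction.

**Step 3: The equation.** The mixed difference quotients are bounded, so $\partial_1\partial_2X\in L^\infty_{\rm loc}$. Differentiating $|\partial_1X|^2=1$ in $t_2$ and $|\partial_2X|^2=1$ in $t_1$ shows that it is normal to $M$. Differentiating $dG(X)\partial_1X=0$ in $t_2$ identifies it with $\mathrm{II}_X(\partial_1X,\partial_2X)$. ∎

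**Identification.** We show that Lemma B.1 also holds for $m=2$ and $\omega(r)=r^\alpha$ with $\alpha>\alpha_*$. Keep its Step 1. Near $\Delta_{s_1}$, both maps solve the equation of Lemma B.2. Integrating along coordinate lines from $H$, the function $e(s)=\max_{\Delta_s}(|V|+|dV|)$ satisfies $e(s)\le C\int_0^se$. Hence $e(s_1)=0$, as required. The orientation argument of Section B.1 is unchanged.

**Curvature.** This is Hazzidakis's argument. Choose a smooth orthonormal frame on $M$, oriented like $X$, with connection form $\vartheta$ and $d\vartheta=-K_M\,dA$. Let $\theta_i$ be continuous angles of $\partial_iX$ in this frame, with $0<\theta_2-\theta_1<\pi$. Lemma B.2 gives
$$\partial_2\theta_1=-\vartheta(\partial_2X),\qquad\partial_1\theta_2=-\vartheta(\partial_1X).$$
By Stokes' theorem, $\int_{X(R)}K_M\,dA$ is an alternating sum of the four corner values of $\theta_2-\theta_1$. Its absolute value is less than $2\pi$. ∎

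### B.4 Proof of Theorem 3.3

Identify $M$ with $(\mathbb R^m,g)$, and write $|v|_x$ for the $g$-norm at $x$. The *defects* of a map $X$ are $D_i=1-|\partial_iX|_X^2$.

**Step 1: Small defects.** Let $Z$ be the inverse of $x\mapsto\varphi(|x|^2)x$, where $\varphi$ is smooth, positive and nondecreasing. If $\varphi$ is large enough pointwise, all defects of $Z$ exceed $3/4$. We claim that for every smooth $\rho^*:\mathbb R^m\to(0,\frac12)$ there is a smooth $X^0$ with
$$|X^0-Z|<1,\qquad\det dX^0>4^{-m}\det dZ,\qquad\tfrac23\rho^*<D_i<\tfrac43\rho^*.\tag{15}$$

Treat $i=1,\dots,m$ in turn. Let $X$ be the current map and $p=\partial_iX$. Let $\mathcal C_t$ be the convex set of vectors $v$ such that $1-|v|^2_{X(t)}>\frac23\rho^*(t)$, and such that replacing $p(t)$ by $v$ multiplies the determinant by more than $\frac12$. Let $\mathcal O_t$ be its subset where also $1-|v|^2_{X(t)}<\frac43\rho^*(t)$.

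The set $\mathcal O_t$ is the part of a spherical shell beyond a hyperplane. Since $m\ge2$, it is connected and its convex hull is $\mathcal C_t\ni p(t)$. It meets the ray through $p(t)$ in a nonempty interval, so a partition of unity provides the section $\beta$ required in A.2. With the resulting loops, add to $X$ the term
$$\frac{\chi(t)}\lambda\int_0^{\lambda t_i}\big(\gamma_t(s)-p(t)\big)\,ds,$$
where $0\le\chi\le1$ has compact support. Up to errors $O(1/\lambda)$, this replaces $p$ by $(1-\chi)p+\chi\gamma_t\in\mathcal C_t$, and leaves $X$ and its other partial derivatives unchanged.

Do this first on the shells $\{j\le|t|\le j+1\}$ with $j$ even, using disjointly supported cutoffs equal to one on them. Then do it on the odd shells, using loops that are constant near the boundary of the shell, so that no cutoff is needed. Choose $\lambda$ separately for each shell, large enough to preserve the strict inequalities already obtained. Each of the $2m$ rounds loses less than a factor two in the determinant. This proves (15).

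**Step 2: Corrugations.** For a jet $z=(x,A)$ with $A$ invertible, use Gram–Schmidt to choose $n_i(z)$ smoothly, $g$-orthogonal to $Ae_i$ and of the same length. With $\Gamma$ as in A.3, define
$$G_i(z,a,\theta)=\Gamma_1(s,\theta)Ae_i+\Gamma_2(s,\theta)n_i(z),\qquad s=a/|Ae_i|_x.$$
Then
$$|Ae_i+\partial_\theta G_i|_x^2=|Ae_i|_x^2+a^2.\tag{16}$$
The function $G_i$ and its derivatives in $z$ and $\theta$ are $O(|a|)$.

All jets used at the point $t$ will lie in the compact set
$$\mathcal J(t)=\{(x,A):\ |x-Z(t)|\le2,\ |Ae_i|_x\le2,\ \det A\ge8^{-m}\det dZ(t)\}.$$
We verify this in Step 5. Below, $C$ denotes a continuous function of $t$ that depends only on $g$ and $Z$. Choose a smooth function $\Lambda\ge2$ that is large compared with these functions, and then choose $\rho^*$ so that $C\sqrt{\rho^*}$ is small.

**Step 3: Parameters.** Put $b=1+1/\sqrt2$, $\lambda_{q+1}=\lambda_q^b$ and $\delta_q=\lambda_{q+1}^{-2\alpha_*}$. Since $2\alpha_*b^2=1$ and $(1+\alpha_*)b=2$,
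$$\delta_{q+1}=\frac{\lambda_q}{\lambda_{q+1}}\sqrt{\delta_q}.\tag{17}$$
The inductive conditions are
$$|d^2X|\le\lambda_q,\qquad|\nabla D_i|\le\lambda_qD_i,\qquad0<D_i\le4D_j,\qquad D_1\ge\delta_q.\tag{18}$$
On any fixed ball, for large $q$, the map $X^0$ satisfies (18), and also $|\nabla\Lambda|\le\lambda_q\Lambda$ and $32\Lambda\le\delta_q/\delta_{q+1}$. If $\lambda_0$ is large, we can therefore choose radii $R_q\to\infty$, with $R_{q+1}\ge R_q+2^{-q}$, such that all these conditions hold on $\{|t|\le R_q+2\}$.

We construct $X^q$ satisfying (18) on that ball, with $X^q=X^0$ for $|t|\ge R_q$.

**Step 4: One stage.** Write $X=X^q$, $\mu=\lambda_q$, $\lambda=\lambda_{q+1}$ and $\rho=D_1$. Take a cutoff $\chi$ equal to one on $\{|t|\le R_q\}$, supported in $\{|t|\le R_q+2^{-q-1}\}$, with $|\nabla\chi|\le\mu$. Set
$$\gamma=\Lambda\frac\mu\lambda\sqrt\rho,\qquad a_i=\chi\sqrt{D_i-\gamma},\qquad z=(X,dX).$$
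By Step 3, $\gamma\le\rho/32\le D_i/8$ and $|\nabla\gamma|\le2\mu\gamma$. Hence $|a_i|\le C\sqrt\rho$, $|\nabla a_i|\le C\mu\sqrt\rho$ and $|\nabla z|\le C\mu$, with $C$ independent of $\Lambda$.

Let a tilde denote mollification at scale $1/\lambda$. On that scale, $\rho$ varies by a bounded factor. So on $\{|t|\le R_q+1\}$,
$$\lambda|\tilde a_i-a_i|+|\nabla\tilde a_i|+\lambda^{-1}|\nabla^2\tilde a_i|\le C\mu\sqrt\rho,$$
and the same holds for $z$ without the factor $\sqrt\rho$. Define
$$X'=X^{q+1}=X+\frac1\lambda\sum_iG_i(\tilde z,\tilde a_i,\lambda t_i).$$
The perturbation is supported in $\{|t|<R_q+2^{-q}\}$. Only the $i$-th phase depends on $t_i$, so the chain rule gives
$$|d^j(X'-X)|\le C\sqrt\rho\,\lambda^{j-1}\quad(j=0,1,2),\tag{19}$$
$$\partial_iX'=\partial_iX+\partial_\theta G_i(z,a_i,\lambda t_i)+\epsilon_i,\qquad\lambda|\epsilon_i|+|\nabla\epsilon_i|\le C\mu\sqrt\rho.$$
By (19), the difference $g(X')-g(X)$ obeys the same bound as $\epsilon_i$. Then (16) shows that the new defects are
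$$D_i'=\bar D_i+\mathcal E_i,\qquad\bar D_i=(1-\chi^2)D_i+\chi^2\gamma,\qquad\lambda|\mathcal E_i|+|\nabla\mathcal E_i|+|\nabla\bar D_i|\le C\mu\sqrt\rho.$$
For $\Lambda\ge4C$, the last quantity is at most $\lambda\gamma/4$.

Since $\bar D_i\ge\gamma$, we obtain $\frac34\bar D_i\le D_i'\le\frac54\bar D_i$ and $|\nabla D_i'|\le\lambda D_i'$. Where $\chi<1$ we have $X=X^0$, so (15) gives $\bar D_i\le2\bar D_j$ everywhere. Hence $D_i'\le4D_j'$. By (17), $D_1'\ge\frac34\gamma\ge\delta_{q+1}$. Finally $|d^2X'|\le\mu+C\sqrt\rho\,\lambda\le\lambda$. Outside $\{|t|\le R_q+1\}$ we have $X'=X^0$, so (18) holds at the next stage.

**Step 5: Convergence.** Write $\rho_q=D_1(X^q)$ and fix a point. At the first stage that affects it, $\rho_q$ grows by at most a factor $5/4$. At all later stages $\chi=1$ there, and
$$\rho_{q+1}\le\frac{\rho_q}4,\qquad\frac{\rho_{q+1}}{\delta_{q+1}}\le2\Lambda\sqrt{\frac{\rho_q}{\delta_q}}.$$
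By the first inequality and (19), the jet moves by at most $C\sqrt{\rho^*}$ in total. Also $|\tilde z-z|\le C\mu/\lambda\le C\sqrt\rho$. By induction, this justifies the use of $\mathcal J(t)$ and the smallness of $C\sqrt\rho$.

The second inequality shows that $\rho_q/\delta_q$ is bounded on each compact set. There, (19) gives
$$|d(X^{q+1}-X^q)|=O(\lambda_{q+1}^{-\alpha_*}),\qquad|d^2(X^{q+1}-X^q)|=O(\lambda_{q+1}^{1-\alpha_*}).$$
The frequencies grow at least geometrically, so
$$\sum_q\lambda_q^{-\alpha_*}\min\{1,\lambda_qr\}=O(r^{\alpha_*}).$$
The limit $X$ is therefore $C^{1,\alpha_*}$, with zero defects and positive determinant. Since $|X-Z|\le2$, it is proper. A proper local diffeomorphism of $\mathbb R^m$ is a diffeomorphism.

**Step 6: Two charts.** Obtain $Y^0$ by adding to $X^0$ a small nonzero bump with compact support in $B$, preserving (15). Run both constructions with the same parameters. The value $X^{q+1}(t)$ depends only on $X^q$ within distance $1/\lambda_{q+1}$ of $t$. For large $\lambda_0$, the two limits thus agree outside $B$. On $B$ they are within $O(1/\lambda_0)$ of $X^0$ and $Y^0$ respectively, so they are distinct. ∎

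### B.5 Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4.** Let $\mathcal G=dX^\top dX$, which has unit diagonal. By (1), the matrix $\mathcal G(t-se_i)-e^{-Ks}\mathcal G(t)$ is positive semidefinite. Its trace is $m(1-e^{-Ks})\le mKs$. Hence
$$\|\mathcal G(t-se_i)-\mathcal G(t)\|\le2mKs,$$
and $\mathcal G$ is Lipschitz. The map $X:(\mathbb R^m,\mathcal G)\to M$ is an isometry, so it is $C^{1,1}$ by A.4. Section B.1 gives identification. ∎

**Corollary 3.5.** By the Arzelà–Ascoli theorem, every subsequence of $(Y^p)$ has a further subsequence converging in $C^1_{\rm loc}$ to some $Y$ of class $C^{1,\omega}$. The limit takes values in $\overline M$, has unit partial derivatives, and agrees with $X$ to first order on $H$. Lemma B.1, or its version for surfaces in Section B.3, gives $Y=X$. ∎
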